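\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bbm,fullpage,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\pt}{\partial_t}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\title{Insensitizing controls with arbitrary control and observation regions for a reaction-diffusion equation with dynamic boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
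\maketitle

\begin{abstract}
We consider a reaction-diffusion equation with dynamic boundary conditions, bounded potentials, zero initial datum, and absorption terms of order $p$ in the bulk and $q$ on the boundary. The sentinel involves the state on a bulk set $\cO$ and its tangential gradient on a part of the boundary. For small sources that decay exponentially at $t=0$, Santos, Carre\~no and Morales obtained insensitizing controls when the control region $\omega$ meets $\cO$, the dimension is $2$ or $3$, and $p,q>5/2$ (with $p,q\le4$ in dimension $3$). Under a source condition of the same form, we obtain them for all nonempty open sets $\omega$ and $\cO$, disjoint or not, in every dimension $d\ge2$ and for all $p,q>1$. The proof uses the reaction term as a multiplicative control for the adjoint state. We also show that, if $\omega$ is an interior region that meets $\cO$ and $\cO\not\subset\overline\omega$, then the smallness condition can be dropped for bounded sources if and only if $p<2$.
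\end{abstract}

\section{Introduction}

Fix $T>0$ and a bounded domain $\Omega\subset\mathbb R^d$, $d\ge2$, with $C^2$ boundary $\Gamma$. We write $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$, and we use $Q_\omega$ and $\Sigma_\cG$ for the cylinders over $\omega\subseteq\Omega$ and $\cG\subseteq\Gamma$. To potentials $R\in L^\infty(Q)$ and $R_\Gamma\in L^\infty(\Sigma)$ we associate
\[
L(y)=\pt y-\Delta y+Ry,\qquad L_\Gamma(y,y_\Gamma)=\pt y_\Gamma+\partial_\nu y-\Delta_\Gamma y_\Gamma+R_\Gamma y_\Gamma .
\]
The object of this paper is the system
\begin{equation}\label{eq:main}
\begin{cases}
L(y)+|y|^{p-1}y=f+\one_\omega v&\text{in }Q,\\
L_\Gamma(y,y_\Gamma)+|y_\Gamma|^{q-1}y_\Gamma=f_\Gamma&\text{on }\Sigma,\\
y|_\Gamma=y_\Gamma&\text{on }\Sigma,\\
(y(\cdot,0),y_\Gamma(\cdot,0))=(\tau_1\tilde y^0,\tau_2\tilde y^0_\Gamma)&\text{in }\Omega\times\Gamma .
\end{cases}
\end{equation}
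The source $(f,f_\Gamma)\in L^2(Q)\times L^2(\Sigma)$ is given, $v\in L^2(Q_\omega)$ is the control, and the initial state is an unknown perturbation of zero. For open sets $\cO\subseteq\Omega$ and $\cG\subseteq\Gamma$, the sentinel is
\begin{equation}\label{eq:Phi}
\Phi(y,y_\Gamma)=\frac12\iint_{Q_\cO}|y|^2\,dx\,dt+\frac12\iint_{\Sigma_\cG}|\nabla_\Gamma y_\Gamma|^2\,dS\,dt .
\end{equation}

\begin{definition}\label{def:ins}
A control $v\in L^2(Q_\omega)$ insensitizes $\Phi$ if, along the solutions of \eqref{eq:main},
\[
\frac{\partial\Phi}{\partial\tau_1}\Big|_{\tau_1=\tau_2=0}=\frac{\partial\Phi}{\partial\tau_2}\Big|_{\tau_1=\tau_2=0}=0
\qquad\text{for all }(\tilde y^0,\tilde y^0_\Gamma)\in L^2(\Omega)\times L^2(\Gamma).
\]
\end{definition}

This notion goes back to J.-L. Lions \cite{Lions92}. For semilinear heat equations with Dirichlet conditions, Bodart and Fabre \cite{BF} solved an approximate version of the problem and de Teresa \cite{dT} the exact one. Slightly superlinear reactions were treated in \cite{BGP}, and a gradient sentinel in \cite{Gue}. It is known from \cite{dT,dTZ} that general initial data cannot be insensitized, which is why one works around the zero datum.

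The existence results in those papers assume $\omega\cap\cO\neq\emptyset$. The overlap serves to remove a local term from a Carleman estimate for a cascade system, and it remains a standing assumption in recent work such as \cite{BER}. For disjoint regions, approximate insensitization of the linear heat equation was obtained in \cite{MOT,KdT}. Exact results for the wave equation under geometric control conditions, with applications to cascades of heat equations, can be found in \cite{Ala}.

With dynamic boundary conditions, null controllability was proved by Maniar, Meyries and Schnaubelt \cite{MMS}, and its cost was estimated in \cite{KM,BCMO}. Zhang, Yin and Gao \cite{ZYG} insensitized a sentinel without derivatives. The work closest to ours is that of Santos, Carre\~no and Morales \cite{SCM}, who introduced the problem \eqref{eq:main}--\eqref{eq:Phi}. Their main theorem gives an insensitizing control when $e^{M/t}(f,f_\Gamma)$ is small in $L^2$ for a suitable $M$, provided that
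\begin{equation}\label{eq:old}
\omega\cap\cO\ne\emptyset,\qquad d\in\{2,3\},\qquad p,q>\tfrac52,\qquad p,q\le4\ \text{ if }d=3 .
\end{equation}
We replace all of \eqref{eq:old} by the single condition $p,q>1$. We know of no earlier exact insensitizing result for a reaction-diffusion equation that holds for every pair of regions.

\subsection{Functional setting}

A pair $(u,u_\Gamma)$ is regarded as one function $u$ on $\overline\Omega$, equipped with the measure $dx+dS$. Thus $R$ and $f$ stand from now on for $(R,R_\Gamma)$ and $(f,f_\Gamma)$, while $\one_\omega v$ has zero boundary component. The Lebesgue spaces of this measure are $\LL^r=L^r(\Omega)\times L^r(\Gamma)$, with norm $\|\cdot\|_r$ and pairing $(\cdot,\cdot)$. For a time interval $I$, the norm of $L^r(\overline\Omega\times I)$ is $\|\cdot\|_{r,I}$. We set
\[
\HH^1=\{u\in H^1(\Omega)\times H^1(\Gamma):u|_\Gamma=u_\Gamma\},\qquad
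\VV(I)=C(\overline I;\LL^2)\cap L^2(I;\HH^1).
\]
Let $A$ be the operator of the form $\int_\Omega\nabla u\cdot\nabla\varphi+\int_\Gamma\nabla_\Gamma u_\Gamma\cdot\nabla_\Gamma\varphi_\Gamma$ on $\HH^1$. It is self-adjoint and nonnegative in $\LL^2$, with compact resolvent. We also put
\[
F(y)=(|y|^{p-1}y,|y_\Gamma|^{q-1}y_\Gamma),\qquad F'(y)=(p|y|^{p-1},q|y_\Gamma|^{q-1}),
\]
\[
\langle\cB u,\varphi\rangle=b(u,\varphi)=\int_\cO u\varphi\,dx+\int_\cG\nabla_\Gamma u_\Gamma\cdot\nabla_\Gamma\varphi_\Gamma\,dS,\qquad u,\varphi\in\HH^1 .
\]
Then \eqref{eq:main} reads $y'+Ay+Ry+F(y)=f+\one_\omega v$, and $\Phi(y)=\frac12\int_0^Tb(y,y)\,dt$.

\subsection{Main results}

Our standing assumptions are the following.
\begin{itemize}
\item[\bf(H1)] The sets $\omega,\cO\subseteq\Omega$ are open and nonempty, and $\cG\subseteq\Gamma$ is open.
\item[\bf(H2)] The exponents satisfy $p>1$ and $q>1$.
\end{itemize}

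\begin{theorem}\label{thm:main}
Let $d\ge2$ and assume {\bf(H1)} and {\bf(H2)}. There is $M>0$ such that, for every source with
\begin{equation}\label{eq:small}
\|e^{M/t}(f,f_\Gamma)\|_{L^2(0,T;\LL^2)}\le1,
\end{equation}
some control $v\in L^2(Q_\omega)$ insensitizes $\Phi$.
\end{theorem}

The second result concerns the size restriction in \eqref{eq:small}.

\begin{theorem}\label{thm:large}
Let $d\ge2$ and assume {\bf(H1)} and {\bf(H2)}.
\begin{itemize}
\item[(a)] Suppose that $\omega\cap\cO\ne\emptyset$ and $p<2$. There is $M>0$ such that every bounded source with $e^{M/t}(f,f_\Gamma)\in L^2(0,T;\LL^2)$ admits an insensitizing control.
\item[(b)] Suppose that $\omega\Subset\Omega$, that $\cO\not\subset\overline\omega$, and that either $p\ge2$ or $\overline\omega\cap\overline\cO=\emptyset$. Then some bounded source that vanishes near $t=0$ admits no insensitizing control.
\end{itemize}
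\end{theorem}

Formally, $v$ insensitizes $\Phi$ when $z(0)=0$ in the optimality system
\begin{equation}\label{eq:opt}
\begin{cases}
y'+Ay+Ry+F(y)=f+\one_\omega v,&y(0)=0,\\
-z'+Az+(R+F'(y))z=\cB y,&z(T)=0 .
\end{cases}
\end{equation}
Linearizing at the origin, as in \cite{SCM}, discards the term $F'(y)z$. For disjoint regions this is the term we use. The state can be modified freely inside $\omega$, so $F'(y)$ acts there as a multiplicative control on $z$. Such a control is effective only where $z$ is not too small. On each short time interval we therefore excite a trajectory whose adjoint component is comparatively large in $\omega$, but contains only high frequencies at the left endpoint and is negligible there. We then iterate over intervals that accumulate at $t=0$.

Working near a nonzero trajectory is the principle of Coron's return method \cite{Cor}, applied to a parabolic system in \cite{CGR}. The iteration is of Lebeau--Robbiano type \cite{LR}, with sources handled in the spirit of \cite{LTT}. For overlapping regions, our construction is a version of the fictitious control method \cite{GP}.

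Section \ref{sec:exist} treats well-posedness and the derivative of $\Phi$. Section \ref{sec:lower} proves a lower bound for the product of two solutions of parabolic equations, and Section \ref{sec:short} uses it to control the system on a short interval. Both theorems are proved in Section \ref{sec:proof}. Section \ref{sec:comments} extends Theorem \ref{thm:main} to a sentinel with a bulk gradient when $\omega\not\subset\overline\cO$.

\section{Existence and uniqueness results}\label{sec:exist}

\subsection{Elementary results}

Let $I=(s,s')\subset(0,T)$, and let $c$ be a bounded potential with $c\ge-K$. The problem $u'+Au+cu=g$, $u(s)=\phi$, has a unique solution in $\VV(I)$. For $g=0$ we write $u(t)=U_c(t,s)\phi$. This operator preserves positivity, and
\begin{align}
\|u\|_{\VV(I)}&\le C\big(\|\phi\|_2+\|g\|_{L^2(I;(\HH^1)')}\big),\label{eq:E1}\\
\|u\|_{\infty,I}&\le C\big(\|\phi\|_\infty+\|g\|_{\infty,I}\big),\label{eq:E2}\\
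\|U_c(t,s)\phi\|_\infty&\le C(t-s)^{-d}\|\phi\|_2,\label{eq:E3}
\end{align}
with $C=C(\Omega,T,K)$. The first two bounds are the energy estimate and the weak maximum principle. For the third, one has $|U_c(t,s)\phi|\le e^{K(t-s)}e^{-(t-s)A}|\phi|$, the form of $A$ is a Dirichlet form, and $\HH^1\subset\LL^{4d/(2d-1)}$; see \cite[Section 2.4]{Dav}. All statements about forward equations apply to backward ones after reversing time.

We use the classical interior estimates \cite{LSU}. If $\pm\pt u-\Delta u+cu=0$ in $B_{2\varrho}(x)\times(t-4\varrho^2,t+4\varrho^2)$ and $\varrho^2|c|\le1$, then on the concentric parabolic cylinder of radius $\varrho$
\begin{equation}\label{eq:int}
\sup|u|+\varrho\sup|\nabla u|+\varrho^{1/2}[u]\le C_d\,\varrho^{-(d+2)/2}\|u\|_{L^2}.
\end{equation}
Here $[u]$ is the H\"older seminorm of exponent $1/2$ in $x$ and $1/4$ in $t$, and the $L^2$ norm is over the larger cylinder.

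The only controllability result that we import is the observability of a single equation.

\begin{proposition}[see \cite{MMS,KM} and {\cite[Theorem 4.5]{BCMO}}]\label{prop:obs}
Let $B\Subset\Omega$ be a ball and $K>0$. There is $C$ such that, for $|c|\le K$, $0\le s<t\le T$ and $\phi\in\LL^2$,
\[
\|U_c(t,s)\phi\|_2\le e^{C/(t-s)}\|U_c(\cdot,s)\phi\|_{L^2(B\times(s,t))}.
\]
By duality, $u'+Au+cu=\one_Bv$ can be steered from $\phi$ at time $s$ to $0$ at time $t$ by a control that is linear in $\phi$ and has $L^2$ norm at most $e^{C/(t-s)}\|\phi\|_2$.
\end{proposition}

\subsection{The nonlinear system}

Let $\mathbb X=L^{p+1}(Q)\times L^{q+1}(\Sigma)$. By the theory of monotone operators \cite[Chapter 2]{Lions69}, for $\phi\in\LL^2$ and $g\in L^2(0,T;\LL^2)$ the problem
\begin{equation}\label{eq:NL}
y'+Ay+Ry+F(y)=g,\qquad y(0)=\phi,
\end{equation}
has a unique solution in $\VV(0,T)\cap\mathbb X$. Energy identities hold in this class, and
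\begin{equation}\label{eq:energy}
\|y\|_{\VV(0,t)}^2+\int_0^t(F(y),y)\,ds\le C\big(\|\phi\|_2^2+\|g\|_{2,(0,t)}^2\big).
\end{equation}
By the weak maximum principle, $y$ is bounded if $\phi$ and $g$ are.

\begin{lemma}\label{lem:add}
Let $\eta$ solve \eqref{eq:NL} with $\phi=0$. Let $w$ vanish at $t=0$ and for $x$ outside a compact subset of $\omega$, and let $w,\pt w,\nabla w,\nabla^2w$ be bounded. Then $v_w=L(w)+F(\eta+w)-F(\eta)$ belongs to $L^2(Q_\omega)$, and $\eta+w$ solves \eqref{eq:NL} with source $g+\one_\omega v_w$.
\end{lemma}

\begin{proof}
Since $|v_w|\le C(1+|\eta|^{p-1})$, it suffices to show $\iint_Q\xi|\eta|^{2p}<\infty$ for $0\le\xi\in C_c^\infty(\Omega)$. Let $F_n$ be the truncation of $|s|^{p-1}s$ at $\pm n$. It is nondecreasing, and its primitive vanishing at $0$ lies between $0$ and $|s|^{p+1}$. Testing with $\xi F_n(\eta)$ gives
\[
\iint_Q\xi F_n(\eta)^2\le\iint_Q\xi\,|g-R\eta|\,|F_n(\eta)|+\iint_Q|\Delta\xi|\,|\eta|^{p+1}.
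\]
Apply Young's inequality and let $n\to\infty$.
\end{proof}

\subsection{The linearized system}

The potential $F'(y)$ is nonnegative and integrable, but may be unbounded. Let first $a,\tilde a\ge0$ be bounded, and let $\phi\in\LL^\infty$. The energy identity for the difference of the two solutions, together with \eqref{eq:E2}, gives
\begin{equation}\label{eq:stab}
\|U_{R+a}(\cdot,s)\phi-U_{R+\tilde a}(\cdot,s)\phi\|_{\VV(I)}\le C\|a-\tilde a\|_{1,I}^{1/2}\|\phi\|_\infty,
\end{equation}
with $C$ independent of $a$ and $\tilde a$. For integrable $a\ge0$ we define $U_{R+a}(\cdot,s)\phi$ as the limit in $\VV(I)$ of $U_{R+\min(a,n)}(\cdot,s)\phi$. The limit exists for bounded $\phi$ by \eqref{eq:stab}, and then for all $\phi\in\LL^2$ by \eqref{eq:E1}. Positivity, the composition law, \eqref{eq:E1}--\eqref{eq:E3} with $g=0$, and \eqref{eq:stab} pass to the limit.

\begin{lemma}\label{lem:crit}
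Let $y$ solve \eqref{eq:main} with $\tau_1=\tau_2=0$. The control $v$ insensitizes $\Phi$ if and only if
\begin{equation}\label{eq:crit}
\int_0^Tb\big(y(t),U_{R+F'(y)}(t,0)\phi\big)\,dt=0\qquad\text{for all }\phi\in\LL^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $y_\tau$ be the solution with initial datum $\tau\phi$. The quotient $\psi_\tau=(y_\tau-y)/\tau$ solves the linear equation with datum $\phi$ and potential $R+a_\tau$, where $a_\tau=\int_0^1F'(y+s(y_\tau-y))\,ds\ge0$.

Take $\tilde\phi\in\LL^\infty$ and $\psi^n=U_{R+\min(a_\tau,n)}(\cdot,0)\tilde\phi$. Then $u=\psi_\tau-\psi^n\in\VV(0,T)\cap\mathbb X$ satisfies
\[
u'+Au+(R+a_\tau)u=-(a_\tau-n)_+\psi^n .
\]
Since $(a_\tau-n)_+|\psi^nu|\le a_\tau u^2+(a_\tau-n)_+|\psi^n|^2$, the energy identity yields
\[
\|u\|_{\VV(0,T)}^2\le C\|\phi-\tilde\phi\|_2^2+C\|(a_\tau-n)_+\|_{1,(0,T)}\|\tilde\phi\|_\infty^2 .
\]
Letting $n\to\infty$ and then $\tilde\phi\to\phi$, we find $\psi_\tau=U_{R+a_\tau}(\cdot,0)\phi$.

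In particular $y_\tau\to y$ in $\VV(0,T)$ as $\tau\to0$. As $y_\tau$ is bounded in $\mathbb X$, Vitali's theorem gives $a_\tau\to F'(y)$ in $L^1$. By \eqref{eq:stab} and density, $\psi_\tau\to U_{R+F'(y)}(\cdot,0)\phi$ in $\VV(0,T)$. Hence $(\Phi(y_\tau)-\Phi(y))/\tau=\frac12\int_0^Tb(y_\tau+y,\psi_\tau)\,dt$ tends to the integral in \eqref{eq:crit}. The two derivatives in Definition \ref{def:ins} correspond to $\phi=(\tilde y^0,0)$ and $\phi=(0,\tilde y^0_\Gamma)$.
\end{proof}

\section{Lower bounds for solutions of parabolic equations}\label{sec:lower}

We show that two solutions, each of relative size $e^{-N}$ somewhere in a ball, have relative size $e^{-CN}$ at a common point. The linear dependence on $N$ is what produces the weight $e^{M/t}$ in Theorem \ref{thm:main}.

Lemma \ref{lem:dich} is a classical estimate of Agmon--Nirenberg type \cite{AN}. Lemma \ref{lem:prop} is a short-time form of the Gaussian frequency argument of Poon \cite{Poon}; see also \cite{EFV}. Passing to subregions with a smaller doubling index is an idea taken from Logunov \cite{Log}. Propagation of smallness from measurable sets for these equations is studied by Wang and Zhang \cite{WZ}; we prove directly the bound that we need.

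\subsection{A weighted estimate}

\begin{lemma}\label{lem:dich}
Let $\mathcal H\ge0$ be self-adjoint in a Hilbert space, let $\lambda\ge0$, and let $\Pi$ be the spectral projection of $\mathcal H$ on $[0,\lambda]$. Let $w$ be a mild solution of $w'+\mathcal Hw=g$ on $[0,S]$. Assume $\|g\|\le k_1\|w\|+k_2$ with integrable $k_1,k_2\ge0$ and $\int_0^Sk_1\le\frac12$. Then
\[
\sup_{0\le s\le S}e^{\lambda s}\|w(s)\|\le2\Big(\|(1-\Pi)w(0)\|+e^{\lambda S}\|\Pi w(S)\|+\int_0^Se^{\lambda s}k_2(s)\,ds\Big).
\]
\end{lemma}

\begin{proof}
Use Duhamel's formula from $0$ to $s$ for $(1-\Pi)w$, and from $S$ back to $s$ for $\Pi w$. Adding the two bounds gives
\[
e^{\lambda s}\|w(s)\|\le\|(1-\Pi)w(0)\|+e^{\lambda S}\|\Pi w(S)\|+\int_0^Se^{\lambda s'}\|g(s')\|\,ds' .
\]
The contribution of $k_1$ is at most half of the supremum and can be absorbed.
\end{proof}

Let $\Pi_\lambda$ be the spectral projection of $A$ on $[0,\lambda]$. If $|c|\le K$ and $K(t-s)\le\frac12$, the lemma gives
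\begin{align}
\Pi_\lambda\phi=\phi\quad&\Longrightarrow\quad\|\phi\|_2\le2e^{\lambda(t-s)}\|U_c(t,s)\phi\|_2,\label{eq:D1}\\
\Pi_\lambda U_c(t,s)\phi=0\quad&\Longrightarrow\quad\|U_c(t,s)\phi\|_2\le2e^{-\lambda(t-s)}\|\phi\|_2 .\label{eq:D2}
\end{align}

\subsection{Estimates for one solution}

In the rest of this section, constants depend only on $d$. For $P=(x,t)$, $r>0$ and $N\ge1$, set
\[
\cC(P,r,N)=B_{30r}(x)\times\Big(t-\frac{r^2}N,t+\frac{r^2}N\Big),\qquad
\cK(P,r,N)=\overline B_r(x)\times\Big[t-\frac{r^2}{8N},t+\frac{r^2}{8N}\Big],
\]
and $m_u(P,r)=\max_{\overline B_r(x)}|u(\cdot,t)|$.

\begin{definition}
A function $u$ is $N$-regular at $(P,r)$ if it solves $\pt u-\Delta u+cu=0$ or $-\pt u-\Delta u+cu=0$ in $\cC(P,r,N)$, with $r^2|c|\le1$, and
\[
0<\sup_{\cC(P,r,N)}|u|\le e^Nm_u(P,r).
\]
\end{definition}

This property is preserved when $N$ increases.

\begin{lemma}\label{lem:prop}
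There are $N_0\ge2$ and $\rho_0\in(0,\frac12]$ with the following property. If $u$ is $N$-regular at $(P,r)$, $N\ge N_0$, $P'\in\cK(P,r,N)$ and $0<\rho\le\rho_0$, then
\[
m_u(P',\rho r)\ge\rho^{100N}\sup_{\cC(P,r,N)}|u| .
\]
In particular, $u$ is $100\log(1/\rho)N$-regular at $(P',\rho r)$.
\end{lemma}

\begin{proof}
By scaling and time reversal, assume that $P=(0,0)$, $r=1$, $\sup|u|=1$ and the equation is forward. Put $h=1/N$ and $P'=(x',t')$. Choose $\xi\in C_c^\infty(B_{29})$ with $0\le\xi\le1$ and $\xi=1$ on $B_{28}$. Then $u_0=\xi u$ satisfies
\[
\pt u_0-\Delta u_0+cu_0=g\quad\text{in }\mathbb R^d\times[-\tfrac34h,\tfrac34h].
\]
By \eqref{eq:int}, $|g|\le C\sqrt N$, and $g$ vanishes within distance $27$ of $\overline B_1$. The heat kernel $G_\alpha(x)=(4\pi\alpha)^{-d/2}e^{-|x|^2/(4\alpha)}$ satisfies
\begin{equation}\label{eq:tail}
\int_{|x|\ge\varrho}G_\alpha\,dx\le2^{d/2}e^{-\varrho^2/(8\alpha)} .
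\end{equation}
For $\varrho=27$ this is at most $Ce^{-90/\alpha}$. Define
\[
\eps=\rho^3h,\quad t^*=t'+\eps,\quad\alpha_1=t^*+\tfrac14h,\quad\alpha_0=t^*+\tfrac34h,\quad
H(\alpha)^2=\int u_0(x,t^*-\alpha)^2G_\alpha(x-x')\,dx .
\]
Then $\eps\le h/8<\alpha_1\le h/2$, $2\alpha_1\le\alpha_0\le h$, and $H\le1$.

\smallskip
\noindent$\bullet$ \textit{Step 1: A lower bound for $H(\alpha_1)$.} Choose $x_1\in\overline B_1$ with $|u(x_1,0)|\ge e^{-N}$. Since $(\pt-\Delta)|u_0|\le|u_0|+|g|$, Duhamel's formula and \eqref{eq:tail} give
\[
e^{-N}\le2\int_{B_2(x_1)}|u_0(x,-h/4)|\,G_{h/4}(x-x_1)\,dx+Ce^{-2N}.
\]
For large $N_0$ this implies $\|u_0(\cdot,-h/4)\|_{L^2(B_3)}\ge C^{-1}N^{-d/2}e^{-N}$. On $B_3$ we have $G_{\alpha_1}(x-x')\ge C^{-1}e^{-32N}$. After enlarging $N_0$, we obtain $H(\alpha_1)\ge e^{-18N}$.

\smallskip
\noindent$\bullet$ \textit{Step 2: A lower bound for $H(\eps)$.} For $0\le s\le\log(\alpha_0/\eps)$, put $\alpha=\alpha_0e^{-s}$ and $w(X,s)=u_0(x'+\sqrt\alpha X,t^*-\alpha)$. The operator $\mathcal H=-\Delta+\frac12X\cdot\nabla$ is self-adjoint and nonnegative in $L^2(G_1\,dX)$. In that space $\|w(s)\|=H(\alpha)$, and $w'+\mathcal Hw=\alpha(g-cu_0)$.

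Apply Lemma \ref{lem:dich} with $\lambda=30N$, $k_1=\alpha$ and $k_2=C\alpha\sqrt Ne^{-45/\alpha}$. We have $\int k_1\,ds\le h\le\frac12$. Moreover $e^{\lambda s}=(\alpha_0/\alpha)^\lambda\le e^{30/\alpha}$, so $\int e^{\lambda s}k_2\,ds\le C\sqrt Nh\le C$. Therefore
\[
e^{2N}\le2^{30N}e^{-18N}\le(\alpha_0/\alpha_1)^\lambda H(\alpha_1)\le C+2\rho^{-90N}H(\eps).
\]
For large $N_0$ we conclude that $H(\eps)\ge\rho^{90N}$.

\smallskip
\noindent$\bullet$ \textit{Step 3: Conclusion.} By \eqref{eq:tail}, $H(\eps)^2\le m_u(P',\rho)^2+2^{d/2}e^{-N/(8\rho)}$. If $\rho_0$ is small, the last term is at most $\frac12\rho^{180N}$, and the lower bound follows. The last assertion holds because its cylinder is contained in $\cC(P,r,N)$.
\end{proof}

\begin{lemma}\label{lem:drop}
There is $\rho_1\in(0,\rho_0]$ with the following property. If $u$ is $N$-regular at $(P,r)$, $\rho\le\rho_1$ and $\sqrt\rho N\ge N_0$, then $u$ is $\sqrt\rho N$-regular at $(P',\rho r)$ for some $P'\in\cK(P,r,N)$.
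\end{lemma}

\begin{proof}
Normalize as before and write $\cK=\cK(P,1,N)$. Let $C_1=100\log(1/\rho_0)$, and choose $\rho_1\le\rho_0$ with $60C_1\sqrt{\rho_1}\le1$. Lemma \ref{lem:prop} gives $P_0\in\overline B_{1/2}\times\{0\}$ with $|u(P_0)|\ge e^{-C_1N}$.

Suppose that no point of $\cK$ has the required property. Given $P_j\in\cK$, we can then find $P_{j+1}\in\cC(P_j,\rho,\sqrt\rho N)\subset\cC(P,1,N)$ with $|u(P_{j+1})|>e^{\sqrt\rho N}|u(P_j)|$. Since $|u|\le1$, this forces $j+1\le C_1/\sqrt\rho$. Hence $P_{j+1}$ differs from $P_0$ by at most $30C_1\sqrt\rho\le\frac12$ in space and $C_1\rho/N\le1/(8N)$ in time, so $P_{j+1}\in\cK$. The sequence therefore continues indefinitely, which contradicts the bound on $j$.
\end{proof}

\subsection{An estimate for two solutions}

\begin{proposition}\label{prop:two}
There are $N_1$ and $C$ with the following property. If $u_1,u_2$ are $N$-regular at $(P,r)$, with $P=(x,t)$ and $N\ge N_1$, then some point $P_*\in B_{4r}(x)\times[t-\frac{r^2}{4N},t+\frac{r^2}{4N}]$ satisfies
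\[
|u_i(P_*)|\ge e^{-CN}m_{u_i}(P,r),\qquad i=1,2 .
\]
The two equations may have different potentials and different time directions.
\end{proposition}

\begin{proof}
Fix $\rho\le\rho_1$ so small that $\kappa=100\log(1/\rho)$ satisfies $\kappa\sqrt\rho\le\frac12$. Put $N_1=N_0/\sqrt\rho$.

Apply Lemma \ref{lem:drop} to $u_1$ and Lemma \ref{lem:prop} to $u_2$. We obtain $P'\in\cK(P,r,N)$ such that, at $(P',\rho r)$, $u_1$ is $\sqrt\rho N$-regular and $u_2$ is $\kappa N$-regular. Now exchange the roles. Lemma \ref{lem:drop} for $u_2$ gives a point
\[
P''\in\cK(P',\rho r,\kappa N)\subset\cK(P',\rho r,\sqrt\rho N),
\]
at which Lemma \ref{lem:prop} applies to $u_1$. At $(P'',\rho^2r)$ both functions are $\kappa\sqrt\rho N$-regular, hence $N/2$-regular. Lemma \ref{lem:prop} also gives
\[
m_{u_i}(P'',\rho^2r)\ge e^{-(\kappa+\kappa^2)N}m_{u_i}(P,r),\qquad i=1,2 .
\]

Repeat this with $N/2,N/4,\dots$ until the parameter falls below $N_1$. We reach $\tilde P=(\tilde x,\tilde t)$ and $\tilde r\le r/4$ at which both functions are $N_1$-regular, and
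\[
m_{u_i}(\tilde P,\tilde r)\ge e^{-2(\kappa+\kappa^2)N}m_{u_i}(P,r).
\]
Summing the displacements gives $|\tilde x-x|\le2r$ and $|\tilde t-t|\le\frac{r^2}{8N}(1+\rho^2)\sum_{j\ge0}(2\rho^4)^j\le\frac{r^2}{4N}$.

Let $x_1$ maximize $|u_1(\cdot,\tilde t)|$ on $\overline B_{\tilde r}(\tilde x)$. By \eqref{eq:int} and $N_1$-regularity, there is $\rho_2=\rho_2(d)\le\rho_0$ such that $|u_1(\cdot,\tilde t)|\ge\frac12m_{u_1}(\tilde P,\tilde r)$ on $\overline B_{\rho_2\tilde r}(x_1)$. By Lemma \ref{lem:prop}, this ball contains a point $x_*$ with $|u_2(x_*,\tilde t)|\ge\rho_2^{100N_1}m_{u_2}(\tilde P,\tilde r)$. Take $P_*=(x_*,\tilde t)$.
\end{proof}

\section{Controllability on a short time interval}\label{sec:short}

Fix $K\ge1$ and concentric balls
\begin{equation}\label{eq:balls}
B=B_{r_0}(x_0),\qquad D'=B_{30r_0}(x_0),\qquad D=B_{31r_0}(x_0)\Subset\omega,\qquad r_0^2K\le1,
\end{equation}
such that either $D\cap\cO=\emptyset$ or $D\subset\cO$. Let $I\subset(0,T)$ be an interval of length $\ell\le1/(2K)$, and let $|c|\le K$. In the proofs we translate time so that $I=(0,\ell)$. Put $h=\ell/n$, where $n\ge36$ will be chosen in Proposition \ref{prop:step}.

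Until then, \emph{all constants are independent of $I$, $n$ and $c$}. Constants and fixed negative powers of $\ell$ or $h$ are absorbed into factors $e^{C/h}$.

\subsection{An auxiliary trajectory}

\begin{lemma}\label{lem:traj}
Suppose that $D\cap\cO=\emptyset$. There is $v$, supported in $\overline B\times[\ell/3,\ell/2]$ and with $\|v\|_{\infty,I}=1$, such that the solution of
\begin{equation}\label{eq:YZ}
Y'+AY+cY=v,\quad Y(0)=0,\qquad -Z'+AZ+cZ=\cB Y,\quad Z(\ell)=0,
\end{equation}
satisfies $Y(\ell)=0$ and
\[
\|Z\|_{\VV(I)}\le C,\qquad\|Z(0)\|_2\le Ce^{-n/(3h)},\qquad\max_{\overline B\times[\ell/3,\ell/2]}|Z|\ge e^{-C/h}.
\]
\end{lemma}

\begin{proof}
Let $\lambda=h^{-2}$, and let $E$ be the range of $\Pi_\lambda$. It is finite dimensional and contains the constants. Put $s_1=\ell/3$ and $s_2=s_1+3h$, so that $s_2+3h\le\ell/2$.

Given $(\phi_1,\phi_2)\in E\times E$, we build a trajectory $Y^0$ of the forward equation, controlled in $B_{r_0/4}(x_0)$ by means of Proposition \ref{prop:obs}. For $j=1,2$:
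\begin{itemize}
\item on $[s_j,s_j+h]$, $Y^0$ is $U_c(\cdot,s_j)\phi_j$ minus the trajectory that steers $\phi_j$ to zero;
\item on $[s_j+h,s_j+2h]$, $Y^0=U_c(\cdot,s_j)\phi_j$;
\item on $[s_j+2h,s_j+3h]$, $Y^0$ is steered to zero.
\end{itemize}
At all other times $Y^0=0$. Thus $Y^0$ is continuous in time and linear in $(\phi_1,\phi_2)$, and $\|Y^0\|_{\VV(I)}\le e^{C/h}(\|\phi_1\|_2+\|\phi_2\|_2)$.

Choose $\xi\in C_c^\infty(B)$ equal to $1$ on $B_{r_0/2}(x_0)$. Then $Y=(1-\xi)Y^0$ solves the first equation of \eqref{eq:YZ} with $v=2\nabla\xi\cdot\nabla Y^0+Y^0\Delta\xi$. Near the support of $\nabla\xi$, the function $Y^0$ solves the homogeneous equation at all times. So \eqref{eq:int} gives
\begin{equation}\label{eq:vup}
\|v\|_{\infty,I}\le e^{C/h}(\|\phi_1\|_2+\|\phi_2\|_2).
\end{equation}
Fix a ball $B_\cO\Subset\cO$, on which $Y=Y^0$. Proposition \ref{prop:obs} on $(s_j+h,s_j+2h)$, followed by \eqref{eq:D1}, gives
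\begin{equation}\label{eq:blow}
\int_Ib(Y,Y)\,dt\ge\|Y\|^2_{L^2(B_\cO\times I)}\ge e^{-C/h}(\|\phi_1\|_2+\|\phi_2\|_2)^2 .
\end{equation}

The map $(\phi_1,\phi_2)\mapsto\Pi_\lambda Z(0)$ is linear from $E\times E$ to $E$, so its kernel contains a nonzero pair. For this pair $v\ne0$ by \eqref{eq:blow}, and we normalize it so that $\|v\|_{\infty,I}=1$. Two applications of \eqref{eq:E1} give $\|Z\|_{\VV(I)}\le C$. Since $Y=0$ on $(0,\ell/3)$, the backward form of \eqref{eq:D2} gives $\|Z(0)\|_2\le Ce^{-\lambda\ell/3}=Ce^{-n/(3h)}$. Finally, duality in \eqref{eq:YZ} and \eqref{eq:vup}--\eqref{eq:blow} yield
\[
\iint_{B\times(\ell/3,\ell/2)}vZ\,dx\,dt=\int_Ib(Y,Y)\,dt\ge e^{-C/h},
\]
which proves the last bound.
\end{proof}

\subsection{Observability inequality}

If $D\cap\cO=\emptyset$, let $Z$ be given by Lemma \ref{lem:traj}. If $D\subset\cO$, let $Z=1$. In both cases $Z$ solves, in $D\times I$, a homogeneous backward heat equation with potential bounded by $K$. Put
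\[
Q'=D'\times(\ell/4,3\ell/4),\qquad\cW=H_0^{d+3}(Q').
\]
Elements of $\cW$ are extended by zero. Sobolev's inequality in $\mathbb R^{d+1}$ gives $\|W\|_{C^2}\le C_d\|W\|_\cW$.

\begin{proposition}\label{prop:wobs}
There is $C_*>0$, independent of $I$, $n$ and $c$, such that every $\psi=U_c(\cdot,0)\phi$ satisfies
\begin{equation}\label{eq:wobs}
\|\psi(\ell)\|_\infty\le e^{C_*/h}\|Z\psi\|_{\cW'}+e^{-1/h}\|\phi\|_2 .
\end{equation}
\end{proposition}

\begin{proof}
We may assume $\|\phi\|_2=1$ and $\|\psi(\ell)\|_\infty>e^{-1/h}$. By \eqref{eq:E3},
\begin{equation}\label{eq:psilow}
\|\psi(\ell)\|_\infty\le e^{C/h},\qquad\|\psi(t)\|_2\ge e^{-C/h}\quad\text{for }t\le3\ell/4 .
\end{equation}
It thus suffices to prove $\|Z\psi\|_{\cW'}\ge e^{-C/h}$. By \eqref{eq:int}, the $C^{1/4}(Q')$ norms of $Z$ and $\psi$ are at most $e^{C/h}$.

Write $P_t=(x_0,t)$, and choose $t_0\in[\ell/3,\ell/2]$ with $m_Z(P_{t_0},r_0)\ge e^{-C/h}$. For $N\ge1/h$ and $|t-t_0|\le h$, the cylinder $\cC(P_t,r_0,N)$ lies in $D'\times(\ell/4+h,3\ell/4-h)$, because $r_0\le1$ and $n\ge36$. Hence $Z$ is $N$-regular at $(P_{t_0},r_0)$ with $N=C/h\ge N_0$. By Lemma \ref{lem:prop},
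\[
m_Z(P_t,r_0)\ge e^{-C/h}\qquad\text{for all }t\in J=\Big[t_0-\frac{r_0^2}{8N},t_0+\frac{r_0^2}{8N}\Big].
\]
The length of $J$ is at least $h/C$. Proposition \ref{prop:obs} on $B\times J$ and \eqref{eq:psilow} therefore give $t_1\in J$ with $m_\psi(P_{t_1},r_0)\ge e^{-C/h}$.

Both $Z$ and $\psi$ are now $C/h$-regular at $(P_{t_1},r_0)$, for a larger $C$. Proposition \ref{prop:two} gives $P_*\in B_{4r_0}(x_0)\times(\ell/4+h,3\ell/4-h)$ with $|Z\psi|(P_*)\ge e^{-C/h}$. By the H\"older bound, $Z\psi$ keeps its sign and half of this size on a Euclidean ball in $Q'$ with center $P_*$ and radius $\varrho=e^{-C'/h}$. Testing against a rescaled nonnegative bump function on that ball gives
\[
\|Z\psi\|_{\cW'}\ge C^{-1}\varrho^{2d+4}e^{-C/h}\ge e^{-C''/h}.\qedhere
\]
\end{proof}

\subsection{Approximate null controllability of the adjoint state}

\begin{proposition}\label{prop:step}
There are $\ell_*\in(0,1)$ and $\Theta>0$ with the following property. Let $I=(s,s+\ell)\subset(0,T)$ with $\ell\le\ell_*$, let $|c|\le K$, and let $\zeta\in\LL^2$ with $\|\zeta\|_1\le1$. Then there are $\bar y\in\VV(I)$ and $W\in C_c^2(D\times I)$, with $\|W\|_{C^2}\le e^{-2/\ell}$, such that
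\begin{equation}\label{eq:step}
\Big|(\zeta,\psi(s+\ell))+\int_Ib(\bar y,\psi)\,dt\Big|\le e^{-2/\ell}\|\phi\|_\infty
\end{equation}
for all $\phi\in\LL^\infty$, where $\psi=U_{c+W}(\cdot,s)\phi$. Moreover:
\begin{itemize}
\item[(i)] If $D\cap\cO=\emptyset$, then $\bar y$ does not depend on $\zeta$, vanishes at both ends of $I$, and solves $\bar y'+A\bar y+c\bar y=\one_D\bar v$ with $\|\bar v\|_{\infty,I}\le e^{\Theta/\ell}$.
\item[(ii)] If $D\subset\cO$, then $W=0$, $\bar y\in C_c^2(D\times I)$ and $\|\bar y\|_{C^2}\le e^{\Theta/\ell}$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $n=\max\{36,6(C_*+1)\}$ and write $\psi_0=U_c(\cdot,0)\phi$. By \eqref{eq:wobs}, the linear functional
\[
\big(e^{C_*/h}Z\psi_0,\ e^{-1/h}\phi\big)\longmapsto(\zeta,\psi_0(\ell))
\]
has norm at most one on a subspace of $\cW'\times\LL^2$, equipped with the sum norm. The Hahn--Banach theorem gives $W_0\in\cW$ with $\|W_0\|_\cW\le e^{C_*/h}$ and
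\begin{equation}\label{eq:HB}
\Big|(\zeta,\psi_0(\ell))-\iint_{Q'}W_0Z\psi_0\Big|\le e^{-1/h}\|\phi\|_2\qquad\text{for all }\phi\in\LL^2 .
\end{equation}

In case (ii), take $\bar y=-W_0$ and $W=0$. The left side of \eqref{eq:step} is then at most $Ce^{-1/h}\|\phi\|_\infty$.

In case (i), take
\[
\Lambda=e^{(2C_*+1)/h},\qquad\bar y=\Lambda Y,\qquad\bar v=\Lambda v,\qquad W=W_0/\Lambda .
\]
Then $\|W\|_{C^2}\le Ce^{-(C_*+1)/h}$, and \eqref{eq:E2} gives $\|\psi-\psi_0\|_{\infty,I}\le Ce^{-(C_*+1)/h}\|\phi\|_\infty$. Since $\|\zeta\|_1\le1$ and $\|W_0Z\|_{L^1}\le Ce^{C_*/h}$, replacing $\psi_0$ by $\psi$ in \eqref{eq:HB} costs at most $Ce^{-1/h}\|\phi\|_\infty$. Testing the equation for $Z$ with $\psi$, we obtain
\[
\int_Ib(\bar y,\psi)\,dt=\Lambda(Z(0),\phi)-\iint_{Q'}W_0Z\psi .
\]
By the choice of $n$, $\Lambda\|Z(0)\|_2\le Ce^{-1/h}$. So the left side of \eqref{eq:step} is again at most $Ce^{-1/h}\|\phi\|_\infty$.

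Finally, $Ce^{-1/h}\le Ce^{-36/\ell}\le e^{-2/\ell}$ for small $\ell_*$. As $n$ is now fixed, the remaining bounds hold with a fixed $\Theta$.
\end{proof}

\section{Proof of the main results}\label{sec:proof}

\subsection{Small sources}

\begin{proof}[Proof of Theorem \ref{thm:main}]
There are two cases. In \emph{Case I}, $\omega\cap\cO=\emptyset$, and we choose $\chi\in C_c^\infty(\omega)$ with $0\le\chi\le1$ and $\chi=1$ on some ball. In \emph{Case II}, $\omega\cap\cO\ne\emptyset$, and we put $\chi=0$. Set
\[
V=p(t\chi)^{p-1},\qquad c=R+V,\qquad K=1+\|R\|_{\infty,(0,T)}+pT^{p-1}.
\]
Choose the balls \eqref{eq:balls} so that $\chi=1$ on $D$ in Case I, and $D\Subset\omega\cap\cO$ in Case II. Let $\ell_*$ and $\Theta$ be given by Proposition \ref{prop:step}.

\smallskip
\noindent$\bullet$ \textit{Step 1: Choice of the parameters.} Put
\[
\gamma=\min\Big\{\frac12,\frac{p-1}{p+1},\frac{q-1}{q+1}\Big\},\qquad\beta=\frac{(1+\gamma)\Theta+4}{\gamma},
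\]
so that $\beta-\Theta\ge8$. For $\theta\in[\frac12,1)$ and $k\ge0$, define
\[
t_k=\theta^kT,\quad I_k=(t_{k+1},t_k),\quad\ell_k=(1-\theta)t_k,\quad
\eps_k=e^{-\beta/\ell_k},\quad\sigma_k=e^{\Theta/\ell_k}\eps_k,\quad M=\frac{2\beta}{1-\theta}.
\]
The constants $C$ below do not depend on $\theta$, $k$ or $f$. We take $\theta$ so close to $1$ that $\beta(1/\theta-1)\le1$, that $\ell_0\le\ell_*$, and that $\ell_0$ is small in terms of these constants. Then $\sigma_k\le1$ decreases to zero, and
\begin{equation}\label{eq:par}
\eps_k\le e^{1/\ell_k}\eps_{k+1},\qquad\sigma_k\le e^{1/\ell_k}\sigma_{k+1},\qquad
\eps_k^2\le\sigma_k^{1+\gamma}=e^{-4/\ell_k}\eps_k .
\end{equation}
Assumption \eqref{eq:small} is used only through its consequence
\begin{equation}\label{eq:fk}
\|f\|_{2,(0,t_k)}\le e^{-M/t_k}=\eps_k^2 .
\end{equation}

\noindent$\bullet$ \textit{Step 2: A reference state.} In Case I, let $\bar y_k,\bar v_k$ be the functions of Proposition \ref{prop:step}(i) for $I_k$. They do not depend on $\zeta$, so they can all be fixed in advance. Set
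\[
\bar\eta=\eps_k\bar y_k,\qquad\bar g=\eps_k(\one_D\bar v_k-V\bar y_k)\qquad\text{on }I_k .
\]
In Case II, set $\bar\eta=\bar g=0$. In both cases $\bar g$ is supported in $\omega$, and $|\bar\eta|+|\bar g|\le C\sigma_k$ on $(0,t_k)$ by \eqref{eq:E2}. Each piece vanishes at the ends of its interval. Passing to the limit in finite sums with \eqref{eq:E1}, we see that $\bar\eta'+A\bar\eta+R\bar\eta=\bar g$ on $(0,T)$ and $\bar\eta(0)=0$.

Let $\eta$ solve \eqref{eq:NL} with source $f+\bar g$ and zero datum. By \eqref{eq:energy} and \eqref{eq:fk},
\begin{equation}\label{eq:eta1}
\|\eta\|_{\VV(0,t_k)}^2+\int_0^{t_k}(F(\eta),\eta)\,dt\le C\sigma_k^2 .
\end{equation}
The difference $u=\eta-\bar\eta$ solves $u'+Au+Ru+F(\eta)-F(\bar\eta)=f-F(\bar\eta)$. Since $F$ is monotone and $\min(p,q)\ge1+\gamma$,
\begin{equation}\label{eq:eta2}
\|\eta-\bar\eta\|_{\VV(0,t_k)}\le C\sigma_k^{1+\gamma}.
\end{equation}

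\noindent$\bullet$ \textit{Step 3: The correction inside $\omega$.} We look for the state in the form $y=\eta+w$, and define $w$ successively on $I_0,I_1,\dots$. Once $w$ is known on $(t_k,T)$, define $z_k\in\LL^2$ by
\begin{equation}\label{eq:zk}
(z_k,\phi)=\int_{t_k}^Tb\big(y(t),U_{R+F'(y)}(t,t_k)\phi\big)\,dt,\qquad\phi\in\LL^2 .
\end{equation}
We prove by induction that
\begin{equation}\label{eq:ind}
\|z_k\|_1\le\eps_k,\qquad\|z_k\|_2\le e^{2/\ell_k}\sigma_k .
\end{equation}
This holds for $k=0$ because $z_0=0$. Assume it for some $k$. Let $\bar y_k,W_k$ be given by Proposition \ref{prop:step} on $I_k$ with $\zeta=z_k/\eps_k$; in Case I, $\bar y_k$ is the function already used in Step 2. On $I_k$ set
\[
w=t\chi\Big(1+\frac{W_k}{p\,t^{p-1}}\Big)^{1/(p-1)}\quad\text{in Case I},\qquad
w=\eps_k\bar y_k\quad\text{in Case II}.
\]
Since $t\ge\ell_k$ on $I_k$, we have $\|W_k/(pt^{p-1})\|_{C^2}\le C\ell_k^{-p-1}e^{-2/\ell_k}\le\frac12$. In both cases $w$ is therefore bounded in $C^2$ uniformly in $k$, and $w=t\chi$ near the ends of $I_k$.

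In Case I, $w$ vanishes on $\cO$ and on $\Gamma$. In Case II, $\bar\eta=0$. So in both cases, on $I_k$,
\begin{equation}\label{eq:by}
b(y,\cdot)=b(\eps_k\bar y_k+\eta-\bar\eta,\cdot),\qquad\|\eps_k\bar y_k\|_{\VV(I_k)}\le C\sigma_k .
\end{equation}
We also have $V+W_k\ge0$ and
\begin{equation}\label{eq:pot}
\|F'(y)-V-W_k\|_{1,I_k}\le C\sigma_k^{2\gamma}.
\end{equation}
Indeed, in Case I, $V+W_k=F'(w)$, and the bulk integrand is at most $C(|\eta|+|\eta|^{p-1})$. In Case II, $V+W_k=0$, and it is at most $C(|\eta|^{p-1}+\sigma_k^{p-1})$. On $\Gamma$ the integrand equals $q|\eta_\Gamma|^{q-1}$. H\"older's inequality and \eqref{eq:eta1} give \eqref{eq:pot}.

\smallskip
\noindent$\bullet$ \textit{Step 4: The induction.} Let $\psi=U_{R+F'(y)}(\cdot,t_{k+1})\phi$. By the composition law,
\begin{equation}\label{eq:rec}
(z_{k+1},\phi)=(z_k,\psi(t_k))+\int_{I_k}b(y,\psi)\,dt .
\end{equation}
Using \eqref{eq:E1}, \eqref{eq:E3}, \eqref{eq:eta2}, \eqref{eq:by} and \eqref{eq:par}, we get
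\[
\|z_{k+1}\|_2\le C\ell_k^{-d}\eps_k+C\sigma_k\le C\sigma_k\le Ce^{1/\ell_k}\sigma_{k+1}\le e^{2/\ell_{k+1}}\sigma_{k+1}.
\]
Now let $\|\phi\|_\infty\le1$ and $\hat\psi=U_{c+W_k}(\cdot,t_{k+1})\phi$. By \eqref{eq:stab} and \eqref{eq:pot}, $\|\psi-\hat\psi\|_{\VV(I_k)}\le C\sigma_k^\gamma$. We rewrite \eqref{eq:rec} as
\begin{align*}
(z_{k+1},\phi)={}&(z_k,\hat\psi(t_k))+\int_{I_k}b(\eps_k\bar y_k,\hat\psi)\,dt\\
&+(z_k,(\psi-\hat\psi)(t_k))+\int_{I_k}b(\eps_k\bar y_k,\psi-\hat\psi)\,dt+\int_{I_k}b(\eta-\bar\eta,\psi)\,dt .
\end{align*}
The first line is bounded by $e^{-2/\ell_k}\eps_k$, by \eqref{eq:step}. The second is bounded by $Ce^{2/\ell_k}\sigma_k^{1+\gamma}$, by \eqref{eq:ind}, \eqref{eq:by} and \eqref{eq:eta2}. With \eqref{eq:par} we conclude that
\[
\|z_{k+1}\|_1\le Ce^{-2/\ell_k}\eps_k\le Ce^{-1/\ell_k}\eps_{k+1}\le\eps_{k+1}.
\]
This proves \eqref{eq:ind} for all $k$.

\smallskip
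\noindent$\bullet$ \textit{Step 5: Conclusion.} The function $w$ is now defined on $(0,T)$ and satisfies the assumptions of Lemma \ref{lem:add}. Hence $y=\eta+w$ solves \eqref{eq:main} with $\tau_1=\tau_2=0$ and $v=\bar g+v_w\in L^2(Q_\omega)$. For $\psi=U_{R+F'(y)}(\cdot,0)\phi$ with $\phi\in\LL^2$,
\[
\Big|\int_{t_k}^Tb(y,\psi)\,dt\Big|=|(z_k,\psi(t_k))|\le Ce^{2/\ell_k}\sigma_k\|\phi\|_2\longrightarrow0 .
\]
Thus \eqref{eq:crit} holds, and Lemma \ref{lem:crit} completes the proof.
\end{proof}

\subsection{Large sources}

\begin{proof}[Proof of Theorem \ref{thm:large}(a)]
Use the notation and the constant $M$ of Case II above. Then $\eta$ is the uncontrolled solution, and it is bounded. Choose $k\ge1$ with $\|e^{M/t}f\|_{2,(0,t_k)}\le1$, and put $J=(t_k,T)$. Inequality \eqref{eq:fk} holds from the index $k$ on. Steps 3--5 can therefore be started at $k$, provided that some $w\in C_c^\infty(B\times J)$ gives \eqref{eq:ind}. We show that $\|z_k\|_2$ can be made arbitrarily small.

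For $w\in L^\infty(B\times J)$, extended by zero, let $z[w]\in\VV(J)$ solve
\[
-z'+Az+(R+F'(\eta+w))z=\cB\eta+w,\qquad z(T)=0 .
\]
If $w\in C_c^\infty(B\times J)$, then $\cB w=w$ and $z_k=z[w](t_k)$. By \eqref{eq:E1}, the map $w\mapsto z[w](t_k)\in\LL^2$ is continuous under bounded almost everywhere convergence. So it suffices to find a bounded measurable $w$ for which $z[w](t_k)$ is small.

For $u\in L^\infty(B\times J)$, consider on $(0,T)$ the problem
\[
-z'+Az+(R+F'(\eta))z=\cB\eta+u,\qquad z(T)=0 .
\]
The values $z(t_k)$ form a dense affine subspace of $\LL^2$. Indeed, if $\phi$ is orthogonal to its direction, then $U_{R+F'(\eta)}(\cdot,t_k)\phi$ vanishes on $B\times J$. By Proposition \ref{prop:obs} it vanishes for all $t>t_k$, so $\phi=0$. Fix $u$ for which $z(t_k)$ is as small as required. In $D$ the equation has a bounded potential and a bounded source, and $z(T)=0$. By interior regularity, $z$ is bounded on $B\times J$.

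At each point of $B\times J$, consider the continuous function
\[
\Xi(s)=s-p\big(|\eta+s|^{p-1}-|\eta|^{p-1}\big)z-u .
\]
We have $|\Xi(s)-s|\le C(1+|s|^{p-1})$. Since $p<2$, there is a constant $S$ with $\Xi(-S)<0<\Xi(S)$ almost everywhere. Then $w=\inf\{s\in[-S,S]\cap\mathbb Q:\Xi(s)>0\}$ is bounded and measurable, and $\Xi(w)=0$. This identity says that $z=z[w]$.
\end{proof}

The next proof starts from the classical fact that superlinear absorption bounds the effect of a control away from its support; see for instance \cite{FZ}.

\begin{proof}[Proof of Theorem \ref{thm:large}(b)]
Choose balls $D_j=B_{jr}(x_1)$, $1\le j\le4$, with $D_4\Subset\cO\setminus\overline\omega$. All cutoff functions below take values in $[0,1]$. Let $\chi\in C_c^\infty(D_4)$ equal $1$ on $D_3$. For large $\Lambda$, let $\vartheta(t)$ be a smooth cutoff that vanishes near $0$ and equals $1$ for $t\ge\Lambda^{-p}$. Put
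\[
\eta=\Lambda\vartheta\chi,\qquad f=(L(\eta)+\eta^p,0).
\]
Let $v$ be any control, let $y$ be its state with zero datum, and set $u=y-\eta$ and $a=F'(y)$. Constants are independent of $\Lambda$ and $v$.

\smallskip
\noindent$\bullet$ \textit{Step 1: Bounds for the state.} Take a smooth cutoff $\xi$ that vanishes on $\omega$ and equals $1$ on $D_4$ and near $\Gamma$. If $\overline\omega\cap\overline\cO=\emptyset$, we also require $\xi=1$ on $\cO$. Fix an integer $j\ge(p+1)/(p-1)$. In $\Omega$,
\[
(F(y)-F(\eta))u\ge2^{1-p}|u|^{p+1},\qquad u^2|\nabla\xi^j|^2\le2^{1-p}\xi^{2j}|u|^{p+1}+C .
\]
Testing the equation for $u$ with $\xi^{2j}u$ therefore gives
\begin{equation}\label{eq:KO}
\|\xi^ju\|_{\VV(0,T)}\le C .
\end{equation}
In $D_4$ we have $(\pt-\Delta)|u|\le C|u|$ and $u(0)=0$. The local maximum principle gives $|u|\le C$ on $D_3\times(0,T)$. Put $\kappa^2=p(\Lambda/2)^{p-1}$. For large $\Lambda$, we have on $D_3$
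\begin{equation}\label{eq:yD3}
y\ge-C,\quad a\le C\kappa^2\quad\text{for all }t,\qquad\quad y\ge\Lambda/2,\quad a\ge\kappa^2\quad\text{for }t\ge\Lambda^{-p}.
\end{equation}

\noindent$\bullet$ \textit{Step 2: Bounds for a linearized solution.} Let $\psi=U_{R+a}(\cdot,0)\one_{D_1}\ge0$. The following computations are made with $\min(a,n)$ in place of $a$, for large $n$. The resulting bounds pass to the limit by convergence in $\VV(0,T)$ and Fatou's lemma.

Let $\varphi=\min\{\operatorname{dist}(\cdot,D_1),r\}$. By \eqref{eq:yD3}, $a-\kappa^2|\nabla\varphi|^2\ge-\kappa^2\one_{\{t<\Lambda^{-p}\}}$, and $\kappa^2\Lambda^{-p}\le C$. Testing with $e^{2\kappa\varphi}\psi$ gives $\|e^{\kappa\varphi}\psi\|_{\VV(0,T)}\le C$. Hence
\begin{equation}\label{eq:agmon}
\|\psi\|_{L^2((\overline\Omega\setminus D_2)\times(0,T))}+\|\nabla_\Gamma\psi_\Gamma\|_{L^2(\Sigma)}\le Ce^{-\kappa r}.
\end{equation}
Take a cutoff $\xi_1\in C_c^\infty(D_3)$ equal to $1$ on $D_2$. Testing with $1-\xi_1$ and using \eqref{eq:agmon}, we obtain
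\begin{equation}\label{eq:mass}
\int_0^T\!\!\int_{\Omega\setminus D_3}a\psi\,dx\,dt\le Ce^{-\kappa r}.
\end{equation}
Testing with $\xi_1$ shows that $m(t)=(\psi(t),\xi_1)$ satisfies $m'\ge-C\kappa^2m-C\int_{D_3\setminus D_2}\psi\,dx$. For large $\Lambda$, it follows that
\begin{equation}\label{eq:mlow}
m(t)\ge|D_1|e^{-C\kappa^2t}-Ce^{-\kappa r}\ge C^{-1}\qquad\text{for }t\le\Lambda^{1-p}.
\end{equation}

\noindent$\bullet$ \textit{Step 3: The sign of the derivative.} By \eqref{eq:yD3} and \eqref{eq:mlow},
\[
\int_0^T\!\!\int_{D_3}y\psi\,dx\,dt\ge C^{-1}\Lambda(\Lambda^{1-p}-\Lambda^{-p})-C\Lambda^{-p}.
\]
The boundary part of $\int_0^Tb(y,\psi)\,dt$ is $O(e^{-\kappa r})$, by \eqref{eq:KO} and \eqref{eq:agmon}. The part over $\cO\setminus D_3$ is $O(\Lambda e^{-\kappa r})$. If $p\ge2$, this follows from $|y|\le1+a$, \eqref{eq:agmon} and \eqref{eq:mass}. If $\overline\omega\cap\overline\cO=\emptyset$, it follows from \eqref{eq:agmon} and the bound $\|y\|_{L^2(Q_\cO)}\le C\Lambda$ given by \eqref{eq:KO}.

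Since $\kappa$ grows like a positive power of $\Lambda$, we can fix $\Lambda$ so that $\int_0^Tb(y,\psi)\,dt>0$ for every $v$. By Lemma \ref{lem:crit}, no control insensitizes $\Phi$.
\end{proof}

\section{Further comments}\label{sec:comments}

\subsection{A sentinel with a gradient in the bulk}

The insensitization of
\[
\Psi(y,y_\Gamma)=\frac12\iint_{Q_\cO}|\nabla y|^2\,dx\,dt+\frac12\iint_{\Sigma_\cG}|\nabla_\Gamma y_\Gamma|^2\,dS\,dt
\]
is left open in \cite[Section 6.2]{SCM}. Our proof covers it whenever part of the control region lies outside $\overline\cO$.

\begin{proposition}
If $\omega\not\subset\overline\cO$, then Theorem \ref{thm:main} holds with $\Psi$ in place of $\Phi$.
\end{proposition}

\begin{proof}
Shrink $\omega$ so that $\omega\cap\cO=\emptyset$, and let $b$ be the bilinear form of $\Psi$. It is bounded on $\HH^1$ and vanishes when one argument is compactly supported in $\omega$. The only other property of $b$ used in Case I is the first inequality of \eqref{eq:blow}, which is needed only up to a constant.

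To prove it, take $\xi\in C_c^\infty(B_\cO)$ with $\int\xi=1$, and put $m(t)=\int\xi Y\,dx$. Poincar\'e's inequality gives $\|Y-m\|_{L^2(B_\cO)}\le C\|\nabla Y\|_{L^2(B_\cO)}$. The equation for $Y$ is homogeneous in $B_\cO$, so $|m'|\le C|m|+C\|\nabla Y\|_{L^2(B_\cO)}$. As $m(0)=0$, Gronwall's lemma yields
\[
\|Y\|^2_{L^2(B_\cO\times I)}\le C\|\nabla Y\|^2_{L^2(B_\cO\times I)}\le C\int_Ib(Y,Y)\,dt.\qedhere
\]
\end{proof}

\subsection{Limits of the method}

For disjoint regions, the control constructed above does not tend to zero with the source, because the auxiliary trajectories and the function $t\chi$ are chosen independently of $f$. The argument needs the bulk nonlinearity and gives no information on disjoint regions when $p=1$. It also uses $\cO\ne\emptyset$, in \eqref{eq:blow}. The sentinel $\Psi$ with $\omega\subset\overline\cO$ is not covered.

\begin{thebibliography}{99}

\bibitem{AN} S. Agmon and L. Nirenberg, Properties of solutions of ordinary differential equations in Banach space, \emph{Comm. Pure Appl. Math.} 16 (1963).

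\bibitem{Ala} F. Alabau-Boussouira, Insensitizing exact controls for the scalar wave equation and exact controllability of 2-coupled cascade systems of PDE's by a single control, \emph{Math. Control Signals Systems} 26 (2014).

\bibitem{BF} O. Bodart and C. Fabre, Controls insensitizing the norm of the solution of a semilinear heat equation, \emph{J. Math. Anal. Appl.} 195 (1995).

\bibitem{BGP} O. Bodart, M. Gonz\'alez-Burgos and R. P\'erez-Garc\'ia, Existence of insensitizing controls for a semilinear heat equation with a superlinear nonlinearity, \emph{Comm. Partial Differential Equations} 29 (2004).

\bibitem{BER} S. Boulite, A. Elgrou and A. Rhandi, Insensitizing control problems for coupled stochastic parabolic systems with state and gradient observations, arXiv:2609.02712.

\bibitem{BCMO} I. Boutaayamou, S. E. Chorfi, L. Maniar and O. Oukdach, The cost of approximate controllability of heat equation with general dynamical boundary conditions, \emph{Port. Math.} 78 (2021); numbering as in arXiv:2006.06711.

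\bibitem{Cor} J.-M. Coron, \emph{Control and Nonlinearity}, American Mathematical Society, 2007.

\bibitem{CGR} J.-M. Coron, S. Guerrero and L. Rosier, Null controllability of a parabolic system with a cubic coupling term, \emph{SIAM J. Control Optim.} 48 (2010).

\bibitem{Dav} E. B. Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.

\bibitem{dT} L. de Teresa, Insensitizing controls for a semilinear heat equation, \emph{Comm. Partial Differential Equations} 25 (2000).

\bibitem{dTZ} L. de Teresa and E. Zuazua, Identification of the class of initial data for the insensitizing control of the heat equation, \emph{Commun. Pure Appl. Anal.} 8 (2009).

\bibitem{EFV} L. Escauriaza, F. J. Fern\'andez and S. Vessella, Doubling properties of caloric functions, \emph{Appl. Anal.} 85 (2006).

\bibitem{FZ} E. Fern\'andez-Cara and E. Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 17 (2000).

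\bibitem{GP} M. Gonz\'alez-Burgos and R. P\'erez-Garc\'ia, Controllability results for some nonlinear coupled parabolic systems by one control force, \emph{Asymptot. Anal.} 46 (2006).

\bibitem{Gue} S. Guerrero, Null controllability of some systems of two parabolic equations with one control force, \emph{SIAM J. Control Optim.} 46 (2007).

\bibitem{KdT} O. Kavian and L. de Teresa, Unique continuation principle for systems of parabolic equations, \emph{ESAIM Control Optim. Calc. Var.} 16 (2010).

\bibitem{KM} A. Khoutaibi and L. Maniar, Null controllability for a heat equation with dynamic boundary conditions and drift terms, \emph{Evol. Equ. Control Theory} 9 (2020).

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, American Mathematical Society, 1968.

\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995).

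\bibitem{Lions69} J.-L. Lions, \emph{Quelques m\'ethodes de r\'esolution des probl\`emes aux limites non lin\'eaires}, Dunod, 1969.

\bibitem{Lions92} J.-L. Lions, \emph{Sentinelles pour les syst\`emes distribu\'es \`a donn\'ees incompl\`etes}, Masson, 1992.

\bibitem{LTT} Y. Liu, T. Takahashi and M. Tucsnak, Single input controllability of a simplified fluid-structure interaction model, \emph{ESAIM Control Optim. Calc. Var.} 19 (2013).

\bibitem{Log} A. Logunov, Nodal sets of Laplace eigenfunctions: polynomial upper estimates of the Hausdorff measure, \emph{Ann. of Math.} 187 (2018).

\bibitem{MMS} L. Maniar, M. Meyries and R. Schnaubelt, Null controllability for parabolic equations with dynamic boundary conditions, \emph{Evol. Equ. Control Theory} 6 (2017).

\bibitem{MOT} S. Micu, J. H. Ortega and L. de Teresa, An example of $\epsilon$-insensitizing controls for the heat equation with no intersecting observation and control regions, \emph{Appl. Math. Lett.} 17 (2004).

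\bibitem{Poon} C.-C. Poon, Unique continuation for parabolic equations, \emph{Comm. Partial Differential Equations} 21 (1996).

\bibitem{SCM} M. C. Santos, N. Carre\~no and R. Morales, An insensitizing control problem involving tangential gradient terms for a reaction-diffusion equation with dynamic boundary conditions, arXiv:2407.09882.

\bibitem{WZ} M. Wang and C. Zhang, Observability from measurable sets for heat equations with bounded space-time potentials, arXiv:2611.16811.

\bibitem{ZYG} M. Zhang, J. Yin and H. Gao, Insensitizing controls for the parabolic equations with dynamic boundary conditions, \emph{J. Math. Anal. Appl.} 475 (2019).

\end{thebibliography}

\end{document}
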